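# LOCAL AND GLOBAL CONTINUITY IN INFORMATION ALGEBRAS: COMPACT EXTENSIONS, THE DOMINATING NUMBER AND TRANSFER SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the correspondence between domain-free and labeled continuous information algebras survives without strong density. All lattices of domains have a top element. It is shown that every complete information algebra is a retract of a compact one, whose local lattices are algebraic on any prescribed nonempty upper set of domains and unchanged elsewhere. In particular, every complete lattice is a local lattice of a domain-free compact information algebra. For countable lattices a basis of size $\mathfrak d$, the dominating number, always suffices, and we construct a countable lattice for which no smaller basis is possible. Finally, we characterize the possible combinations of continuous local lattices, algebraic local lattices and Scott continuous marginalizations. The Scott continuous marginalizations of a labeled compact algebra form a transfer system, and every transfer system occurs.

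*Keywords:* continuous information algebra; compact information algebra; local lattice; dominating number; transfer system.

## 1. Introduction

An information algebra describes how pieces of information are combined and focused on domains [1]. It has a domain-free form and a labeled form. Approximation by simpler pieces of information can therefore be required in two places: in the whole algebra, or in each *local lattice*, which consists of the information on one domain.

Guan and Li [2] compared these requirements. They proved that labeled continuity and compactness pass to the domain-free algebra. Under strong density they obtained the other direction: domain-free s-continuity and s-compactness pass to the labeled algebra. They left open whether labeled s-continuity gives domain-free s-continuity. The later treatment by Kohlas (Ref. 3, Chapter 7) includes approximation on every domain in the definitions. An elementary example answers the question of Guan and Li negatively (Example 1). The larger problem is to find out which local structures a compact algebra can have, and which implications hold between different domains.

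The main results are as follows. We always assume that the lattice of domains has a top element.

1. A complete information algebra can be made algebraic on any nonempty upper set of domains, without changing its other local lattices. The original algebra is a retract of the new one (Theorem 1). Thus domain-free compactness imposes nothing beyond completeness on a local lattice.
2. Every countable complete lattice is a local lattice of a compact algebra with at most $\mathfrak d$ finite elements. For one countable lattice, every continuous algebra that has it as a local lattice needs a basis of size at least $\mathfrak d$ (Theorems 2 and 3).
3. For a complete algebra, record which marginalizations are Scott continuous, which local lattices are continuous and which are algebraic. Three simple conditions characterize the data that occur (Theorem 4).

The closest earlier constructions are the ideal completion [1, 3] and the representation by upper sets [4]. The ideal completion replaces every local lattice by its lattice of ideals. The representation by upper sets takes place in a distributive lattice, whose homomorphic images are again distributive. Neither gives Theorem 1. The relations appearing in Theorem 4 are the transfer systems introduced in equivariant homotopy theory by Rubin [6] and by Balchin, Barnes and Roitzheim [7]. We use their formulation for lattices from Ref. 8.

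Section 2 recalls the notions we need. Section 3 constructs the extensions and proves the bounds on bases. Section 4 gives the classification.

## 2. Preliminaries

We follow Refs. 1 and 2 for information algebras and Ref. 5 for lattices. Let $D$ be a lattice with top element $\top$. A *domain-free information algebra* $(\Phi,D)$ is a commutative monoid $(\Phi,\otimes,e)$ with focusing maps $\phi\mapsto\phi^{\Rightarrow x}$, $x\in D$, satisfying:

1. Transitivity: $(\phi^{\Rightarrow y})^{\Rightarrow x}=\phi^{\Rightarrow x\wedge y}$.
2. Combination: $(\phi^{\Rightarrow x}\otimes\psi)^{\Rightarrow x}=\phi^{\Rightarrow x}\otimes\psi^{\Rightarrow x}$.
3. Support: $\phi^{\Rightarrow\top}=\phi$.
4. Idempotency: $\phi\otimes\phi^{\Rightarrow x}=\phi$.

The word *algebra* alone refers to this form. A *homomorphism* between algebras over $D$ preserves $e$, combination and focusing.

Put $\phi\le\psi$ if $\phi\otimes\psi=\psi$. Then $e$ is the least element and $\phi\otimes\psi=\phi\vee\psi$. The algebra is *complete* if $\Phi$ is a complete lattice. Its *local lattice* at $x$ is
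$$\Phi_x=\{\phi\in\Phi:\phi^{\Rightarrow x}=\phi\}.$$
The element $\phi^{\Rightarrow x}$ is the greatest member of $\Phi_x$ below $\phi$. Hence $\Phi_x$ is closed under suprema in $\Phi$. Also $\Phi_x\cap\Phi_y=\Phi_{x\wedge y}$.

The *associated labeled algebra* consists of the pairs $(\phi,x)$ with $\phi\in\Phi_x$. We identify its valuations of domain $x$ with $\Phi_x$. For $x\le y$, *marginalization* from $y$ to $x$ is then the map $\Phi_y\to\Phi_x$, $\phi\mapsto\phi^{\Rightarrow x}$. Every labeled information algebra arises in this way up to isomorphism [1].

Directed sets are nonempty. A map is *Scott continuous* if it preserves directed suprema. In a complete lattice, $a\ll b$ means that every directed set with supremum above $b$ has a member above $a$. An element $a$ is *finite* if $a\ll a$. The lattice is *continuous* if $b=\bigvee\{a:a\ll b\}$ for all $b$, and *algebraic* if every element is a supremum of finite elements. A *basis* is a subset $\Gamma$, closed under finite suprema, such that $b=\bigvee\{a\in\Gamma:a\ll b\}$ for all $b$.

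The next lemma may be read as a definition.

**Lemma 1** (Ref. 2, Section 3). *An algebra $(\Phi,D)$ is continuous (resp. compact) if and only if $\Phi$ is a continuous (resp. algebraic) lattice. It is s-continuous if and only if it is continuous and every focusing map is Scott continuous.*

The associated labeled algebra is *continuous* (resp. *compact*) when every $\Phi_x$ is a continuous (resp. algebraic) lattice. Labeled *s-continuity* in Ref. 2 asks for bases $\Gamma_x$ of the $\Phi_x$ such that the members of $\Gamma_x\cap\Gamma_\top$ already suffice for approximation in $\Phi_x$. Taking $\Gamma_x=\Phi_x$ shows that it coincides with labeled continuity.

**Lemma 2** [5]. *A product of complete lattices is continuous (resp. algebraic) if and only if every factor is. The image of a continuous lattice under a Scott continuous idempotent self-map is a continuous lattice.*

The following two examples will be used in Section 4.

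**Example 1.** Let $D=\{0<1\}$ and let $\Phi$ be the chain $0<1<2<\dots<\omega$. Focusing on $1$ is the identity. Put $n^{\Rightarrow0}=0$ for $n<\omega$, and $\omega^{\Rightarrow0}=\omega$. Both maps preserve binary suprema, and the axioms follow.

The local lattices $\{0,\omega\}$ and $\Phi$ are algebraic. So the labeled algebra is compact, and hence s-continuous. Focusing on $0$ is not Scott continuous, so the domain-free algebra is not s-continuous.

**Example 2.** Let $I$ be a set and $D=\mathcal P(I)$. Order $\Phi=[0,1]\times\mathcal P(I)$ lexicographically: $(r,X)\le(s,Y)$ if $r<s$, or if $r=s$ and $X\subseteq Y$. The supremum of a family $(r_k,X_k)$ is
$$\Big(r,\ \bigcup\{X_k:r_k=r\}\Big),\qquad r=\sup_k r_k .$$
Put $(r,X)^{\Rightarrow J}=(r,X\cap J)$. These maps preserve all suprema and make $\Phi$ a complete algebra.

The lattice $\Phi_\emptyset\cong[0,1]$ is continuous but not algebraic. Let $J\neq\emptyset$. By the formula above, $(r,X)$ is finite in $\Phi_J$ whenever $X\subseteq J$ is finite and nonempty. Every element of $\Phi_J$ is a supremum of these; in particular $(r,\emptyset)=\bigvee_{s<r}(s,\{j\})$ for $j\in J$. Hence $\Phi_J$ is algebraic.

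## 3. Compact Extensions of Domain-free Information Algebras

In Sections 3.1 and 3.2, $(\Phi,D)$ is a complete algebra and $V$ is a nonempty upper subset of $D$. Thus $\top\in V$.

We present a new algebra by tokens and rules, in the manner of Scott's information systems [9]. A token approximates an element $b$ by specifying tests. A set $S$ covers the token if these tests do not refute $b\le\bigvee S$. The token must also specify tests for the members of $S$, then for the members of their covers, and so on. We store these data in a set of words.

### 3.1. Definitions

Let $\Sigma=\{(z,c):z\in V,\ c\in\Phi_z\}$, and call $z$ the *label* of the letter $(z,c)$. Write $\Sigma^*$ for the set of finite words and $\Sigma^+$ for the nonempty ones. For $w\in\Sigma^*$ and $T\subseteq\Sigma^+$ put
$$w^{-1}T=\{u\in\Sigma^+:wu\in T\}.$$
This is Brzozowski's derivative [10] with the empty word omitted.

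**Definition 1.** A set $t\subseteq\Sigma^+$ is *thin* if $\{v\in\Phi_z:w(z,v)\in t\}$ is finite for all $w\in\Sigma^*$ and $z\in V$.

A *token* is a pair $(b,T)$ with $b\in\Phi$ and $T\subseteq\Sigma^+$. For $z\in V$, a *$z$-cover* of $(b,T)$ is a set $S\subseteq\Phi_z$, possibly empty, such that
$$\bigvee S\le v\ \Longrightarrow\ b\le v\qquad\text{for every one-letter word }(z,v)\in T.$$
The *premises* of this cover are the tokens $(c,(z,c)^{-1}T)$, $c\in S$.

Subsets, finite unions and derivatives of thin sets are thin. We shall use two facts about a set $S\subseteq\Phi_z$.

**(C1)** If $b\le\bigvee S$, then $S$ is a $z$-cover of every token $(b,T)$. Conversely, if $S$ is a $z$-cover of $(b,T)$ and $T$ contains all letters with label $z$, then $b\le\bigvee S$. For the converse take $v=\bigvee S$.

**(C2)** If $S$ is a $z$-cover of $(b,T)$ and $t\subseteq T$ is thin, then a finite subset of $S$ is a $z$-cover of $(b,t)$. Indeed, for each of the finitely many $(z,v)\in t$ with $b\not\le v$, choose one $c\in S$ with $c\not\le v$.

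**Definition 2.** A family $G$ of tokens is *closed* if it contains a token whenever it contains all premises of some cover of that token. The least closed family containing $G$ is denoted by $\overline G$. The family $G$ is *determined* if, for every token,
$$(b,T)\in G\iff (b,t)\in G\text{ for all thin }t\subseteq T.$$

A determined family is *hereditary*: with $(b,T)$ it contains $(b,T')$ for every $T'\subseteq T$. The empty family is determined, and so is any intersection of determined families. The union of two determined families is determined as well. For if $(b,T)$ lies in neither, and thin sets $t_1,t_2\subseteq T$ witness this, then $(b,t_1\cup t_2)$ lies in neither.

The construction rests on the following lemma.

**Lemma 3.** *If $G$ is determined, then $\overline G$ is determined.*

**Proof.** Consider the tokens $(b,T)$ such that $(b,T')\in\overline G$ for all $T'\subseteq T$. They form a family containing $G$. It is closed, since a cover of $(b,T)$ is also a cover of each such $(b,T')$. Thus $\overline G$ is hereditary.

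Now let $(b,T)\notin\overline G$. We must find a thin $t\subseteq T$ with $(b,t)\notin\overline G$. Put $b_w=b$ if $w$ is empty, and $b_w=c$ if $w$ ends in $(z,c)$. Let
$$N=\{w\in\Sigma^*:(b_w,w^{-1}T)\notin\overline G\}.$$
The empty word belongs to $N$. For each $w\in N$ we make two kinds of choices.

(i) Since $G$ is determined, choose a thin $s_w\subseteq w^{-1}T$ with $(b_w,s_w)\notin G$.

(ii) For $z\in V$, let $S_{w,z}=\{c\in\Phi_z:w(z,c)\notin N\}$. This is not a $z$-cover of $(b_w,w^{-1}T)$, since all its premises would lie in $\overline G$. So choose $v_{w,z}\in\Phi_z$ with
$$w(z,v_{w,z})\in T,\qquad \bigvee S_{w,z}\le v_{w,z},\qquad b_w\not\le v_{w,z}.$$

Define
$$t=\{wu:w\in N,\ u\in s_w\}\cup\{w(z,v_{w,z}):w\in N,\ z\in V\}\subseteq T.$$
To see that $t$ is thin, fix $w'$ and $z$. If $w'(z,v)=wu$ with $u\in s_w$, then $w$ is one of the finitely many prefixes of $w'$. Each such $w$ allows finitely many $v$, because $s_w$ is thin. The second part of $t$ contributes at most one more $v$.

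Let $B=\{(b_w,w^{-1}t):w\in N\}$. Since $s_w\subseteq w^{-1}t$, we have $B\cap G=\emptyset$. Let $w\in N$ and let $S$ be a $z$-cover of $(b_w,w^{-1}t)$. The letter $(z,v_{w,z})$ belongs to $w^{-1}t$, so $\bigvee S\not\le v_{w,z}$. Hence some $c\in S$ lies outside $S_{w,z}$. Then $w(z,c)\in N$, and the premise given by $c$ lies in $B$.

The complement of $B$ is therefore closed and contains $G$. Since $(b,t)\in B$, we get $(b,t)\notin\overline G$. ∎

Let $\Psi$ be the set of closed determined families, ordered by inclusion. It is closed under intersections, so it is a complete lattice. By Lemma 3, its least element is $\overline\emptyset$, and $\alpha\vee\beta=\overline{\alpha\cup\beta}$. For any family $G$ of tokens put
$$\rho(G)=\bigvee\{c:(c,\Sigma^+)\in G\}\in\Phi .$$

**Lemma 4.** *(1) $\rho(\overline G)=\rho(G)$ for every family $G$.*

*(2) For $\alpha\in\Psi$, we have $b\le\rho(\alpha)$ if and only if $(b,\Sigma^+)\in\alpha$. In that case $\alpha$ contains every token $(b,T)$.*

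**Proof.** (1) Every derivative of $\Sigma^+$ is $\Sigma^+$. So, by (C1), the family $\{(b,T):T\ne\Sigma^+\text{ or }b\le\rho(G)\}$ is closed. It contains $G$, hence $\overline G$.

(2) If $b\le\rho(\alpha)$, then $\{c:(c,\Sigma^+)\in\alpha\}$ is a $\top$-cover of $(b,\Sigma^+)$ with premises in $\alpha$. The converse is immediate, and the last assertion is heredity. ∎

Next we define focusing. For $x\in D$ let $\Sigma_x$ be the set of letters with label at most $x$, and put
$$T^x=T\cup(\Sigma^+\setminus\Sigma_x^+).$$
Then
$$(T^x)^y=T^{x\wedge y},\qquad \sigma^{-1}(T^x)=(\sigma^{-1}T)^x\quad(\sigma\in\Sigma_x).\tag{1}$$

**Definition 3.** An *$x$-token* is a token $(b,T)$ with $b\in\Phi_x$ and $T=T^x$. For $\alpha\in\Psi$ put
$$G_x(\alpha)=\{(b,T):b\in\Phi_x,\ (b,T^x)\in\alpha\},\qquad \alpha^{\Rightarrow x}=\overline{G_x(\alpha)}.$$

The family $G_x(\alpha)$ is hereditary. It is determined because $\alpha$ is, and because every thin $s\subseteq T^x$ is contained in $(s\cap T)^x$. Hence $\alpha^{\Rightarrow x}\in\Psi$.

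By heredity, $\alpha^{\Rightarrow x}$ is the least member of $\Psi$ containing the $x$-tokens of $\alpha$. Thus focusing is monotone and idempotent, and $\alpha^{\Rightarrow x}\subseteq\alpha$. If $x\le y$, every $x$-token is a $y$-token, so $\alpha^{\Rightarrow x}\subseteq\alpha^{\Rightarrow y}$. Lemma 4 gives
$$\rho(\overline\emptyset)=e,\qquad\rho(\alpha\vee\beta)=\rho(\alpha)\vee\rho(\beta),\qquad\rho(\alpha^{\Rightarrow x})=\rho(\alpha)^{\Rightarrow x}.\tag{2}$$
In the last equation, both sides equal $\bigvee\{c\in\Phi_x:c\le\rho(\alpha)\}$.

**Lemma 5.** *Let $x\in D$, and let $G,H$ be families of tokens such that:*

*(a) $H$ contains the $x$-tokens of $G$;*

*(b) $H$ contains every $x$-token $(b,T)$ with $b\le\rho(G)$;*

*(c) $H$ contains every $x$-token that has a $z$-cover, with $z\le x$, whose premises lie in $H$.*

*Then $H$ contains the $x$-tokens of $\overline G$.*

**Proof.** Let $G'$ consist of the members of $\overline G$ that lie in $H$ or are not $x$-tokens. By (a), $G\subseteq G'$. It suffices to show that $G'$ is closed.

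Let $S$ be a $z$-cover of $(b,T)$ with premises in $G'$. Then $(b,T)\in\overline G$, and we may assume that it is an $x$-token.

If $z\le x$, the premises are $x$-tokens by (1). They therefore lie in $H$, and (c) applies.

If $z\not\le x$, then $T$ contains every word whose first letter has label $z$. So the premises are the tokens $(c,\Sigma^+)$, $c\in S$. By (C1) and Lemma 4, $b\le\bigvee S\le\rho(\overline G)=\rho(G)$, and (b) applies. ∎

**Lemma 6.** *Let $G$ be determined and $\beta\in\Psi$. If $\beta$ contains the $x$-tokens of $G$ and $\rho(G)^{\Rightarrow x}\le\rho(\beta)$, then $(\overline G)^{\Rightarrow x}\subseteq\beta$.*

**Proof.** Apply Lemma 5 with $H=\beta$. Condition (b) follows from Lemma 4(2), and (c) holds because $\beta$ is closed. ∎

### 3.2. The Extension Theorem

**Proposition 1.** *With $\vee$ as combination, $(\Psi,D)$ is a complete information algebra.*

**Proof.** Idempotency follows from $\alpha^{\Rightarrow x}\subseteq\alpha$. Support holds because every token is a $\top$-token.

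*Transitivity.* We have $\alpha^{\Rightarrow x\wedge y}=(\alpha^{\Rightarrow x\wedge y})^{\Rightarrow x\wedge y}\subseteq(\alpha^{\Rightarrow y})^{\Rightarrow x}$. For the other inclusion let $G=G_y(\alpha)$. An $x$-token $(b,T)\in G$ has $b\in\Phi_{x\wedge y}$ and $T^y=(T^x)^y=T^{x\wedge y}$. So it lies in $G_{x\wedge y}(\alpha)$. Moreover $\rho(G)^{\Rightarrow x}=\rho(\alpha^{\Rightarrow x\wedge y})$ by (2). Lemma 6 gives $(\alpha^{\Rightarrow y})^{\Rightarrow x}\subseteq\alpha^{\Rightarrow x\wedge y}$.

*Combination.* Put $\gamma=\alpha^{\Rightarrow x}\vee\beta^{\Rightarrow x}$. Since focusing is monotone and idempotent, $\gamma\subseteq(\alpha^{\Rightarrow x}\vee\beta)^{\Rightarrow x}$. Let $G=\alpha^{\Rightarrow x}\cup\beta$. Its $x$-tokens lie in $\gamma$. By (2) and the combination axiom in $\Phi$,
$$\rho(G)^{\Rightarrow x}=\big(\rho(\alpha)^{\Rightarrow x}\vee\rho(\beta)\big)^{\Rightarrow x}=\rho(\gamma).$$
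Lemma 6 gives the reverse inclusion. ∎

For $b\in\Phi_x$ and thin $t$, let $\langle b,t\rangle_x$ be the least member of $\Psi$ containing $(b,t^x)$. Since this is an $x$-token, $\langle b,t\rangle_x\in\Psi_x$.

**Proposition 2.** *Let $x\in V$. The elements $\langle b,t\rangle_x$ are finite in $\Psi_x$, and every element of $\Psi_x$ is a supremum of them.*

**Proof.** Let $\alpha\in\Psi_x$, and let $\beta$ be the supremum of the elements $\langle b,t\rangle_x\subseteq\alpha$. Every $(b,t)\in G_x(\alpha)$ with $t$ thin belongs to $G_x(\beta)$. Both families are determined, so $G_x(\alpha)\subseteq G_x(\beta)$. Hence $\alpha=\beta$.

For finiteness, let $X\subseteq\Psi_x$ be directed, and put
$$G=\Big\{(b,T):b\in\Phi_x,\ (b,t^x)\in\bigcup X\text{ for all thin }t\subseteq T\Big\}.$$
This family is determined and contains $G_x(\alpha)$ for every $\alpha\in X$. By Lemma 3, $\bigvee X\subseteq\overline G$. We check the hypotheses of Lemma 5 with $H=G$. Condition (a) is trivial.

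For (c), let $S$ be a $z$-cover of an $x$-token $(b,T)$, with $z\le x$ and premises in $G$. Let $t\subseteq T$ be thin. By (C2), a finite $F\subseteq S$ is a $z$-cover of $(b,t)$. It is also a $z$-cover of $(b,t^x)$, because $t$ and $t^x$ contain the same letters with label $z$. By (1), its premises are
$$\big(c,((z,c)^{-1}t)^x\big),\qquad c\in F.$$
They lie in $\bigcup X$ by the definition of $G$. Being finitely many, they lie in a single $\alpha\in X$. Then $(b,t^x)\in\alpha$. This proves $(b,T)\in G$.

For (b), let $(b,T)$ be an $x$-token with $b\le\rho(G)$. Since $x\in V$, the set $\{c:(c,\Sigma^+)\in G\}\subseteq\Phi_x$ is an $x$-cover of it. The premises lie in $G$ by heredity, so (c) applies.

Now suppose $\langle b,t\rangle_x\subseteq\bigvee X$. Then $(b,t^x)\in\overline G$, and Lemma 5 gives $(b,t^x)\in G$. As $t$ is a thin subset of $t^x$, some $\alpha\in X$ contains $(b,t^x)$. Therefore $\langle b,t\rangle_x\subseteq\alpha$. ∎

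**Theorem 1.** *Let $(\Phi,D)$ be a complete information algebra and $V$ a nonempty upper subset of $D$. There are a compact information algebra $(\Psi,D)$ and homomorphisms $\eta:\Phi\to\Psi$ and $\rho:\Psi\to\Phi$ such that:*

1. *$\rho\eta=\mathrm{id}$, $\eta$ preserves all suprema, and $\rho$ preserves all infima;*
2. *$\Psi_x$ is algebraic for every $x\in V$;*
3. *$\Psi_x=\eta(\Phi_x)$ for every $x\notin V$.*

**Proof.** Proposition 2 gives statement 2. In particular $\Psi=\Psi_\top$ is algebraic. By (2), $\rho$ is a homomorphism.

For $u\in\Phi$, the family $E_u=\{(b,T):b\le u\}$ is determined. Put $\eta(u)=\overline{E_u}$. Lemma 4 shows that $\rho\eta(u)=u$ and
$$\eta(u)\subseteq\alpha\iff u\le\rho(\alpha)\qquad(\alpha\in\Psi).$$
By this adjunction, $\eta$ preserves suprema and $\rho$ preserves infima.

Since $\rho(\eta(u)^{\Rightarrow x})=u^{\Rightarrow x}$, the adjunction gives $\eta(u^{\Rightarrow x})\subseteq\eta(u)^{\Rightarrow x}$. Lemma 6, with $G=E_u$ and $\beta=\eta(u^{\Rightarrow x})$, gives the reverse inclusion. So $\eta$ is a homomorphism.

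Finally let $x\notin V$. Then $\Sigma_x=\emptyset$, because $V$ is an upper set. The $x$-tokens are therefore the pairs $(b,\Sigma^+)$ with $b\in\Phi_x$. By Lemma 4, $\alpha$ and $\eta\rho(\alpha)$ have the same $x$-tokens. Hence $\alpha^{\Rightarrow x}=\eta(\rho(\alpha)^{\Rightarrow x})$, which proves statement 3. ∎

With $V=D$, the theorem makes every complete algebra a retract of one whose labeled form is compact.

A complete lattice is continuous exactly when it is the image of an algebraic lattice under a map preserving all infima and *directed* suprema [5]. Taking $D=\{\top\}$ in Theorem 1 gives the counterpart for *finite* suprema.

**Corollary 1.** *Every complete lattice is the image of an algebraic lattice under a map preserving all infima and finite suprema.*

The next example shows that $\Psi$ cannot always be chosen s-continuous, even if every focusing map of $\Phi$ is Scott continuous. It adapts Dowker's diagonal argument for products of complexes [11].

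**Example 3.** Let $P$ consist of disjoint chains $p_{f,0}<p_{f,1}<\cdots$, one for each $f\in\omega^\omega$, with a common bottom $0$ and top $p$ added. Form $Q$ in the same way from chains $q_{n,0}<q_{n,1}<\cdots$, $n<\omega$, with top $q$. Put
$$Z=(P\times\{0\})\cup(\{0\}\times Q)\cup\{(p_{f,m},q_{n,k}):m\le n,\ k\le f(n)\}.$$
This is a lower subset of $P\times Q$. A member with both coordinates nonzero has only finitely many members of $Z$ above it. So a directed subset of $Z$ lies on one axis or has a greatest element, and its supremum is in $Z$.

Adjoining a top $1$ to $Z$ gives a complete lattice $\Phi$ in which $1$ is finite. Let $D=\{x<\top\}$, and put $1^{\Rightarrow x}=1$ and $\phi^{\Rightarrow x}=e$ for $\phi\in Z$. This is a complete algebra with Scott continuous focusing.

Suppose $j$ is an injective Scott continuous homomorphism of $\Phi$ into an s-continuous algebra. The element $j(p,0)\vee j(0,q)=j(1)$ is different from $e$ and is fixed by focusing on $x$. By Lemma 1 there are $\alpha\ll j(p,0)$ and $\beta\ll j(0,q)$ with $(\alpha\vee\beta)^{\Rightarrow x}\ne e$. Choose $f$ with $\beta\le j(0,q_{n,f(n)})$ for all $n$. Then choose $n$ with $\alpha\le j(p_{f,n},0)$. We obtain
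$$(\alpha\vee\beta)^{\Rightarrow x}\le j\big((p_{f,n},q_{n,f(n)})^{\Rightarrow x}\big)=e,$$
a contradiction.

### 3.3. The Size of a Basis

We now ask how large the extension has to be. For an infinite regular cardinal $\lambda$, let $\mathfrak d_\lambda$ be the least size of a family of functions $\lambda\to\lambda$ such that every function $\lambda\to\lambda$ is pointwise below a member of the family. Diagonalization gives $\lambda<\mathfrak d_\lambda\le2^\lambda$. The cardinal $\mathfrak d=\mathfrak d_\omega$ is the dominating number [12].

Let $D^+$ be $D$ with a new top $\infty$. A *top extension* of $(\Phi,D)$ is an algebra $(\Psi,D^+)$ such that $(\Psi_\top,D)\cong(\Phi,D)$.

**Theorem 2.** *Let $(\Phi,D)$ be a complete information algebra with $|\Phi|\le\lambda$, where $\lambda$ is infinite. It has a compact top extension with at most $2^\lambda$ finite elements. If $\Phi$ is countable, it has one with at most $\mathfrak d$ finite elements.*

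**Proof.** Regard $\Phi$ as an algebra over $D^+$ by putting $\phi^{\Rightarrow\infty}=\phi$. Apply the construction of Theorem 1 with $V=\{\infty\}$. Then $\Psi_\top=\eta(\Phi)$ and $|\Sigma|=|\Phi|$.

Let $\mathcal T$ be a family of thin sets such that every thin set is contained in a member of $\mathcal T$. Let $\Psi'\subseteq\Psi$ consist of all suprema of elements $\langle b,t\rangle_\infty$ with $b\in\Phi$ and $t\in\mathcal T$. By Proposition 2, $\Psi'$ is algebraic, and its finite elements are the finite suprema of these generators.

The element $\bigvee_{t\in\mathcal T}\langle b,t\rangle_\infty$ is below $\eta(b)$. It contains $(b,s)$ for every thin $s$, hence contains $(b,\Sigma^+)$, and so equals $\eta(b)$. Thus $\eta(\Phi)\subseteq\Psi'$. Every focusing map other than the one on $\infty$ takes its values in $\eta(\Phi)$. Hence $\Psi'$ is a subalgebra and a compact top extension. It has at most $|\Phi|\cdot|\mathcal T|+\aleph_0$ finite elements.

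Taking all thin sets for $\mathcal T$ gives the bound $2^\lambda$. If $\Phi$ is countable, list $\Sigma^*$ without repetition as $w_0,w_1,\dots$, and list $\Sigma$, with repetitions allowed, as $\sigma_0,\sigma_1,\dots$. The sets
$$t_g=\{w_n\sigma_i:n<\omega,\ i\le g(n)\},\qquad g\in\omega^\omega,$$
are thin, and every thin set lies in one of them. It suffices to let $g$ range over a dominating family of size $\mathfrak d$. ∎

**Theorem 3.** *For every infinite regular cardinal $\lambda$ there is a complete lattice $L$ of size $\lambda$ with the following property. If $L$ is isomorphic to a local lattice of a continuous information algebra $(\Phi,D)$, then every basis of $\Phi$ has at least $\mathfrak d_\lambda$ elements.*

**Proof.** Let $P=\{0,p\}\cup\{q_i:i<\lambda\}$. Here $0$ is least, $q_i>q_j$ for $i<j$, and $p$ is incomparable with every $q_i$. Every nonempty subset of $P$ has an infimum. The same is true of $P\times\lambda$ with the product order. Adjoining a top $1$ to $P\times\lambda$ therefore gives a complete lattice $L$ of size $\lambda$. Put
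$$a=(p,0),\qquad c_i=(q_i,0),\qquad w_i=(0,i),\qquad u_i=(q_i,i).$$
The following hold in $L$:

- $a\vee c_i=1$ for every $i$, and the chain $(w_i)_{i<\lambda}$ has supremum $1$.
- $u_j\ge c_i$ if $j\le i$, and $u_j\ge w_i$ if $j\ge i$.
- If $J\subseteq\lambda$ is unbounded and contains $0$, then $(0,0)$ is the only lower bound of $\{u_j:j\in J\}$.

Identify $L$ with $\Phi_x$, so that $(0,0)=e$ and suprema in $L$ are suprema in $\Phi$. Suppose $\Phi$ has a basis $\Gamma$ with $|\Gamma|<\mathfrak d_\lambda$. Let $\Gamma_0=\{\gamma\in\Gamma:\gamma\ll1\}$, where $\ll$ is taken in $\Phi$. Then $\bigvee\Gamma_0=1$.

1\. Let $\gamma\in\Gamma_0$ and $i<\lambda$. Since $1$ is the directed supremum of $\{a\vee\delta:\delta\ll c_i\}$, choose
$$\delta_{\gamma,i}\ll c_i\quad\text{with}\quad\gamma\le a\vee\delta_{\gamma,i}.$$
Since $c_i\le\bigvee_jw_j$, there is $k_\gamma(i)<\lambda$ with $\delta_{\gamma,i}\le w_{k_\gamma(i)}$. By regularity we may take $k_\gamma$ nondecreasing.

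2\. Define $K_\gamma:\lambda\to\lambda$ by $K_\gamma(0)=0$ and $K_\gamma(i+1)=k_\gamma(K_\gamma(i))$, taking suprema at limits. As $|\Gamma_0|<\mathfrak d_\lambda$, there is $h:\lambda\to\lambda$ that is not pointwise below any of the functions $i\mapsto K_\gamma(i+1)$. Define a strictly increasing $N:\lambda\to\lambda$ by
$$N(0)=0,\qquad N(i+1)=\max\{N(i)+1,h(i)\},$$
again taking suprema at limits. We claim that for each $\gamma\in\Gamma_0$ there is $i_\gamma$ with
$$k_\gamma(N(i_\gamma))\le N(i_\gamma+1).\tag{3}$$
Otherwise $N(i+1)<k_\gamma(N(i))$ for all $i$, and induction gives $N\le K_\gamma$. Then $h(i)\le K_\gamma(i+1)$ for all $i$, contrary to the choice of $h$.

3\. Put $\delta_\gamma=\delta_{\gamma,N(i_\gamma)}$ and $\phi=\bigvee_{\gamma\in\Gamma_0}\delta_\gamma$. If $j\le i_\gamma$, then $\delta_\gamma\le c_{N(i_\gamma)}\le u_{N(j)}$. If $j>i_\gamma$, then (3) gives $\delta_\gamma\le w_{N(i_\gamma+1)}\le u_{N(j)}$. So $\phi\le u_{N(j)}$ for all $j$. Since $\phi^{\Rightarrow x}$ belongs to $L$, it follows that $\phi^{\Rightarrow x}=e$.

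On the other hand, $a\vee\phi\ge\bigvee\Gamma_0=1$. The combination axiom now yields
$$1\le(a\vee\phi)^{\Rightarrow x}=a\vee\phi^{\Rightarrow x}=a,$$
a contradiction. ∎

A complete lattice is a complete algebra over a single domain. Thus Theorems 2 and 3 give matching bounds in the countable case.

**Corollary 2.** *The dominating number $\mathfrak d$ is the least cardinal $\mu$ such that every countable complete lattice is a local lattice of a continuous information algebra with a basis of size at most $\mu$. The same holds with "compact" in place of "continuous".*

The bound $2^\lambda$ in Theorem 2 is also attained whenever $\lambda$ is regular and $\mathfrak d_\lambda=2^\lambda$. Under the generalized continuum hypothesis this covers every infinite regular $\lambda$.

## 4. Continuity Profiles of Labeled Information Algebras

In this section we consider all local lattices and marginalizations together.

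**Definition 4.** The *profile* of a complete algebra $(\Phi,D)$, and of its associated labeled algebra, is the triple $(R,C,A)$, where:

- $x\mathrel Ry$ means that $x\le y$ and marginalization $\Phi_y\to\Phi_x$ is Scott continuous;
- $C=\{x\in D:\Phi_x\text{ is continuous}\}$;
- $A=\{x\in D:\Phi_x\text{ is algebraic}\}$.

Domain-free continuity and compactness mean $\top\in C$ and $\top\in A$. Their labeled versions mean $C=D$ and $A=D$. Domain-free s-continuity means that $\top\in C$ and $R$ is the whole order of $D$.

**Definition 5** [6, 7, 8]. A *transfer system* on $D$ is a reflexive and transitive relation $R$, contained in $\le$, such that
$$x\mathrel Ry\ \text{ and }\ z\le y\quad\Longrightarrow\quad(x\wedge z)\mathrel Rz.$$

On a finite lattice, transfer systems correspond to weak factorization systems [8]. The filters in the next lemma take the place of that factorization on an arbitrary lattice.

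**Lemma 7.** *Let $R$ be a transfer system on $D$ and let $d\le y$. Put*
$$F(d,y)=\{u\in D:d\le m\le u\text{ and }m\mathrel Ry\text{ for some }m\}.$$

1. *$F(d,y)$ is an upper set that contains $y$ and is closed under binary meets.*
2. *$d\in F(d,y)$ if and only if $d\mathrel Ry$.*
3. *If $d\le u$ and $u\mathrel Rv$, then $u\in F(d,y)$ if and only if $v\in F(d,y)$.*

**Proof.** If $m\mathrel Ry$ and $m'\mathrel Ry$, then $(m\wedge m')\mathrel Rm'\mathrel Ry$. This gives closure under meets. The rest of statements 1 and 2 is immediate.

For statement 3, one direction follows from $u\le v$. Conversely, let $m$ witness $v\in F(d,y)$. Then $(u\wedge m)\mathrel Rm\mathrel Ry$ and $d\le u\wedge m\le u$. ∎

**Lemma 8.** *(1) Let $(\Phi,E)$ be a complete algebra and $d\in D$. Let $h:\{u\in D:u\ge d\}\to E$ preserve binary meets and the top. Then*
$$\phi^{\Rightarrow u}=\begin{cases}\phi^{\Rightarrow h(u)},&u\ge d,\\ e,&u\not\ge d\end{cases}$$
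*makes $\Phi$ a complete algebra over $D$. Its local lattice at $u$ is $\Phi_{h(u)}$ if $u\ge d$, and $\{e\}$ otherwise. For $u\le v$, marginalization from $v$ to $u$ is the original one from $h(v)$ to $h(u)$ if $u\ge d$, and is constant otherwise.*

*(2) The profile of a product of complete algebras over $D$ is the componentwise intersection of their profiles.*

**Proof.** (1) We have $u\wedge v\ge d$ exactly when $u\ge d$ and $v\ge d$. Since $h$ preserves meets and every focusing map fixes $e$, transitivity follows. The other axioms and assertions follow directly from the formula.

(2) Suprema and focusing in a product are computed coordinatewise. So a marginalization is Scott continuous exactly when it is so in every factor. For $C$ and $A$ apply Lemma 2. ∎

We call the algebra in Lemma 8(1) the *pullback along $h$*.

**Theorem 4.** *Let $D$ be a lattice with a top element, $R$ a relation on $D$, and $A,C\subseteq D$. Then $(R,C,A)$ is the profile of a complete information algebra if and only if:*

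1. *$R$ is a transfer system;*
2. *$A\subseteq C$;*
3. *$x\mathrel Ry$ and $y\in C$ imply $x\in C$.*

**Proof.** *Necessity.* Identity maps and composites of Scott continuous maps are Scott continuous, so $R$ is reflexive and transitive. Let $x\mathrel Ry$ and $z\le y$. On $\Phi_z$, focusing on $x\wedge z$ agrees with focusing on $x$. Since $\Phi_z$ is closed under suprema in $\Phi_y$, we get $(x\wedge z)\mathrel Rz$. Condition 2 is clear, and condition 3 follows from Lemma 2.

*Sufficiency.* Call an algebra over $D$ *admissible* if it is complete and its profile $(R',C',A')$ satisfies $R\subseteq R'$, $C\subseteq C'$ and $A\subseteq A'$. For every pair or domain that is to be excluded, we construct an admissible algebra excluding it.

(i) Let $d\le y$ and suppose that $d\mathrel Ry$ fails. For $u\ge d$ put $h(u)=1$ if $u\in F(d,y)$, and $h(u)=0$ otherwise. By Lemma 7(1), $h$ preserves meets and the top. Take the pullback of Example 1 along $h$.

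All its local lattices are algebraic. If $u\mathrel Rv$, then either $u\not\ge d$, or $h(u)=h(v)$ by Lemma 7(3). The marginalization from $v$ to $u$ is then constant or the identity. So the algebra is admissible. Since $h(d)=0$ and $h(y)=1$, marginalization from $y$ to $d$ is not Scott continuous.

(ii) Let $d\notin A$. Put $I=\{i\in D:i>d\}$ and $h(u)=\{i\in I:i\le u\}$ for $u\ge d$. This map preserves meets and the top, and $h(u)=\emptyset$ exactly when $u=d$. Take the pullback of Example 2 along $h$.

All its marginalizations are Scott continuous. Its local lattice at $d$ is $[0,1]$, and all the others are algebraic. So it is admissible and is not algebraic at $d$.

(iii) Let $d\notin C$. Put $I=\{y\in C:y\ge d\}$ and
$$h(u)=\{y\in I:u\in F(d,y)\}\qquad(u\ge d).$$
By Lemma 7(1), $h$ preserves meets and the top, and $y\in h(y)$ for $y\in I$. By condition 3, no $y\in I$ satisfies $d\mathrel Ry$. Hence $h(d)=\emptyset$ by Lemma 7(2).

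Take a complete lattice $M$ that is not continuous. Regard it as an algebra over $\mathcal P(I)$ in which every focusing map is the identity. If $I\ne\emptyset$, replace it by the algebra of Theorem 1 for $V=\mathcal P(I)\setminus\{\emptyset\}$. In either case we have a complete algebra whose local lattice at $\emptyset$ is isomorphic to $M$, and whose other local lattices are algebraic.

In its pullback along $h$, the local lattice at $d$ is not continuous. At $y\in C$ the local lattice is algebraic, since either $y\not\ge d$ or $h(y)\neq\emptyset$. If $u\mathrel Rv$, then $u\not\ge d$ or $h(u)=h(v)$, as in (i). So this algebra is admissible too.

By Lemma 8(2), the product of all the algebras constructed in (i)–(iii) has profile $(R,C,A)$. An empty product is understood as the one-element algebra. ∎

**Corollary 3.** *Let $D$ be a lattice with a top element.*

1. *The relations $R$ of the labeled compact information algebras over $D$ are exactly the transfer systems on $D$.*
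2. *Every subset of $D$ is the set $A$ of some domain-free s-continuous algebra.*
3. *Every pair $A\subseteq C\subseteq D$ with $\top\in A$ occurs in the profile of a domain-free compact algebra.*

**Proof.** Apply Theorem 4. In case 1 take $A=C=D$. In case 2 take $C=D$ and let $R$ be $\le$. In case 3 let $R$ be equality. ∎

**Example 4.** A chain with $n$ elements carries exactly $\frac1{n+1}\binom{2n}{n}$ transfer systems [7]. This Catalan number is therefore the number of profiles of labeled compact algebras on $n$ nested domains. All these algebras are labeled s-continuous, but only one of the profiles belongs to domain-free s-continuous algebras.

**Remark 1.** When $R$ is the whole order and $\top\in C$, condition 3 of Theorem 4 gives $C=D$. This is the theorem of Guan and Li that domain-free s-continuity passes to the labeled algebra. Theorem 4 shows that every implication among the properties recorded in a profile already follows from conditions 1–3.

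## 5. Conclusion

We have determined the possible continuity profiles of complete information algebras over every lattice of domains with a top element. Without strong density, a compact algebra can have any complete algebra as its part below a new top domain. For countable algebras such an extension needs at most $\mathfrak d$ finite elements, and this bound cannot be lowered, even if only continuity of the extension is required.
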